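# Synchronous and asynchronous Monte Carlo dynamics of the weakly loaded random orthogonal model in a field: where a low-temperature quench ends in different phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous Monte Carlo method (SyncMC) and asynchronous Metropolis–Hastings (MH) dynamics sample the same distribution, and their equations for slow time scales have been argued to coincide for every rotationally invariant coupling ensemble. We prove that they can nevertheless end in different phases. The example is the random orthogonal model with a small fixed fraction $\alpha$ of positive eigenvalues, in a uniform field $\theta>0$, at a temperature $T>0$ for which $T\log^2(1/\alpha)$ is small. In this regime, and away from the phase boundaries, we determine the outcome of a quench from a random configuration for every field and every diagonal shift $c$ of SyncMC. Asynchronous MH always ends in a polarized phase. SyncMC ends in a condensed phase, with a different energy and magnetization, exactly when $c>1+\theta$ and $\theta<\sqrt{8/(\pi e)}$. Both outcomes are reached in a time independent of the number of spins $N$ and last until time $e^N$. Depending on the field, either dynamics can be the one that finds the equilibrium phase.

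## I. Introduction

A Markov chain that satisfies detailed balance can be used to sample a spin system and also to study how the system relaxes. For the second purpose one needs to know which observations depend on the chain. The question is of practical interest for SyncMC [1,2], which updates all spins at once by means of Gaussian auxiliary fields (see Ref. [3] for an earlier form of the construction).

Kabashima [4] compared SyncMC with asynchronous MH by dynamical mean-field theory (DMFT), for arbitrary rotationally invariant couplings. The two effective processes differ by an instantaneous self-coupling and by a noise, and both terms drop out of the equations for slow time scales. He concluded that the update rule changes the clock but not the states visited on those scales. Zero-field simulations supported this conclusion, with conversion factors from about 3 to $10^3$ SyncMC steps per MH sweep. The effective processes and the slow equations of Ref. [4] allow an external field. We ask whether the conclusion holds in the same generality.

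Several earlier results bear on this question. In equilibrium, Genovese, Mikulincer and Piana [5] transferred functional inequalities in both directions between Glauber dynamics and the distribution of the auxiliary field, with constants independent of $N$. At zero temperature, mostly numerical work shows that greedy, sequential and reluctant rules stop at different energies [6–9], and a self-coupling is known to change the basins of attraction of neural networks with projection couplings [10]. At positive temperature, a dependence on the cooling schedule has been predicted [11]. The exact description of sequential dynamics in Ref. [12] concerns bounded times. We know of no earlier proof, for a rotationally invariant ensemble at positive temperature, that two exact samplers have different long-time limits after the same quench, with $N\to\infty$ taken first.

We give such a proof for the random orthogonal model (ROM) [13] with unequal weights of the eigenvalues $\pm1$ [14]. We fix a field $\theta>0$ and a shift $c$, and then take the weight $\alpha$ of $+1$ and the product $T\log^2(1/\alpha)$ small but independent of $N$. For a quench from a uniformly random configuration, and apart from boundary values of $\theta$ and $c$, we obtain four results.

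1. Asynchronous MH ends in the polarized phase, whose magnetization is close to one.
2. A competing condensed phase exists for $\theta<\theta_{\rm sp}\simeq0.968$. Throughout this range, SyncMC ends in the condensed phase if $c>1+\theta$. In all other cases it ends in the polarized phase.
3. The conversion factor between the dynamics can be exponential in $N$ in either direction. Let $c>1+\theta$. For $\theta<\theta_{\rm eq}\simeq0.810$, SyncMC reaches in a bounded time an energy that MH does not reach in $e^N$ sweeps. For $\theta_{\rm eq}<\theta<\theta_{\rm sp}$ the roles are exchanged.
4. The same phases are reached after one eigenvalue is changed so that $c$ becomes the smallest admissible shift.

Our proof does not use the DMFT. It shows that at low temperature the self-coupling makes SyncMC flip spins in order of their instability. A Gaussian rearrangement inequality then constrains the resulting path of steepest descent.

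Section II defines the model and states the theorem. Section III describes the landscape common to both dynamics. Sections IV and V treat asynchronous MH and SyncMC, and Sec. VI discusses the scope of the result. Auxiliary estimates are proved in the appendices.

## II. Model and dynamics

### A. Model

Let $\Pi$ be the orthogonal projection onto a uniformly random subspace of $\mathbb R^N$ of dimension $\lfloor\alpha N\rfloor$. The coupling matrix $J=2\Pi-I$ is rotationally invariant, with limiting spectrum $\alpha\delta_1+(1-\alpha)\delta_{-1}$. For $\sigma\in\{\pm1\}^N$, the energy $-\frac12\sum_{i\ne k}J_{ik}\sigma_i\sigma_k-\theta\sum_i\sigma_i$ equals $NE(\sigma)$ up to a constant, where

$$E=-m^2-\theta M,\qquad m=\frac{|\Pi\sigma|}{\sqrt N},\qquad M=\frac1N\sum_i\sigma_i. \tag{1}$$

The Boltzmann distribution is $\pi\propto e^{-\beta NE}$, with $\beta=1/T$. The initial configuration $\sigma(0)$ is uniform and independent of $J$.

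### B. The two dynamics

Asynchronous MH chooses a uniformly random site in each trial and flips it with probability $\min(1,e^{-\beta N\Delta E})$. One unit of time consists of $N$ trials.

For SyncMC, fix $c\ge1$ and put $\gamma=c-1$, so that $A=J+cI=2\Pi+\gamma I$. One unit of time is one step. A step draws

$$x=A\sigma+\sqrt T\,A^{1/2}\zeta,\qquad\zeta\sim\mathcal N(0,I), \tag{2}$$

and then draws the new spins independently, with probabilities proportional to $e^{\beta(x_i+\theta)\sigma_i'}$. This is a two-block Gibbs sampler [1]. In particular, if $\sigma\sim\pi$, then given $x$ the configurations $\sigma$ and $\sigma'$ are independent samples of the same product measure. The instantaneous self-coupling of Ref. [4] equals $\gamma+2\alpha$ in this model.

### C. Statement of the result

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $u\in[0,\infty]$, define a point of the $(m,M)$ plane and its energy by

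$$P(u)=\big(2\varphi(u),\,2\Phi(u)-1\big),\qquad V(u)=-4\varphi(u)^2-\theta\,[2\Phi(u)-1].$$

Then

$$V'(u)=2\varphi(u)\,[4u\varphi(u)-\theta]. \tag{3}$$

Put $\theta_{\rm sp}=4\varphi(1)=\sqrt{8/(\pi e)}$. For $\theta>\theta_{\rm sp}$, $V$ is decreasing. For $0<\theta<\theta_{\rm sp}$, the equation $4u\varphi(u)=\theta$ has two roots $u_1<1<u_2$, and $V$ increases on $[u_1,u_2]$ and decreases elsewhere.

We call $P(\infty)=(0,1)$, of energy $-\theta$, the *polarized phase*, and $P(u_1)$ the *condensed phase*. The difference $V(u_1)+\theta$ has derivative $2-2\Phi(u_1)>0$ in $\theta$. It is negative near $\theta=0$ and positive near $\theta_{\rm sp}$, so it has a unique zero $\theta_{\rm eq}$. Numerically, $\theta_{\rm eq}\simeq0.810$.

**Theorem.** *Fix $\theta>0$, $c\ge1$ and $\delta>0$, with $\theta\ne\theta_{\rm sp}$ and $c\ne1+\theta$. There is $\delta_0>0$ such that, whenever*

$$0<\alpha\le\delta_0,\qquad 0<T\log^2(1/\alpha)\le\delta_0,$$

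*there is a time $t_0$, independent of $N$, for which the following hold with probability tending to one as $N\to\infty$.*

*(i) Under asynchronous MH, $(m,M)$ is within $\delta$ of $P(\infty)$ at all times $t_0\le t\le e^N$.*

*(ii) Under SyncMC, at all these times, $(m,M)$ is within $\delta$ of $P(u_1)$ if $\theta<\theta_{\rm sp}$ and $c>1+\theta$. Otherwise it is within $\delta$ of $P(\infty)$.*

*(iii) All but a vanishing part of the mass of $\pi$ lies within $\delta$ of $P(u_1)$ if $\theta<\theta_{\rm eq}$, and within $\delta$ of $P(\infty)$ if $\theta>\theta_{\rm eq}$.*

*The same statements hold if one eigenvalue $-1$ of $J$ is replaced by $-c$, so that $c=-\lambda_{\min}(J)$.*

Table I lists the outcomes. The differences are large for weak fields. As $\theta\to0$, the condensed phase has $(E,M)\to(-2/\pi,0)$, whereas the polarized phase has $(E,M)\to(0,1)$.

**Table I.** Phases in the regime of the theorem.

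| Field | Equilibrium | MH, and SyncMC with $c<1+\theta$ | SyncMC with $c>1+\theta$ |
|---|---|---|---|
| $0<\theta<\theta_{\rm eq}$ | condensed | polarized | condensed |
| $\theta_{\rm eq}<\theta<\theta_{\rm sp}$ | polarized | polarized | condensed |
| $\theta>\theta_{\rm sp}$ | polarized | polarized | polarized |

### D. Order of limits

It suffices to argue along an arbitrary sequence of pairs $(\alpha,T)$ with $\alpha\to0$ and $T\log^2(1/\alpha)\to0$. For each pair we let $N\to\infty$, and all estimates are meant to hold with probability tending to one in that limit.

We write $o_N(1)$ for a quantity that vanishes in probability as $N\to\infty$. We write $o(1)$ for a quantity bounded by a deterministic number that vanishes along the sequence. Constants $C$ depend only on $\theta$ and $c$. A time is called *bounded* if it has a bound that may depend on $\alpha$ and $T$ but not on $N$.

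## III. Landscape common to the two dynamics

### A. Gaussian profiles

Call $g$ a *profile* if it lies in the range of $\Pi$ and $|g|^2=N$. Each configuration has a profile defined by $\Pi\sigma=mg$, chosen arbitrarily if $m=0$. This profile maximizes $g\cdot\sigma/N$, and the maximum is $m$.

Let $\psi(\rho)=\varphi(\Phi^{-1}(\rho))$. This function is continuous and concave on $[0,1]$ and symmetric about $1/2$, and $\psi'=-\Phi^{-1}$.

**Lemma 1.** *Let $S$ be the set of all sites, of the initially up sites, or of the initially down sites. Uniformly over profiles $g$, the empirical distribution of $(g_i)_{i\in S}$ is within $o(1)$ of $\mathcal N(0,1)$ in the Wasserstein distance $W_1$. Consequently, uniformly in $g$, $y\in\mathbb R$ and $B\subset S$,*

$$\frac{\#\{i\in S:g_i>y\}}{|S|}=1-\Phi(y)+o(1),\qquad \frac1{|S|}\Big|\sum_{i\in B}g_i\Big|\le\psi\Big(\frac{|B|}{|S|}\Big)+o(1). \tag{4}$$

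*Moreover, $|\Pi\sigma(0)|^2/N$, $|\Pi\mathbf 1|^2/N$ and, uniformly in $i$, $\Pi_{ii}$ equal $\alpha+o_N(1)$.*

Estimates of this type are known [15]. Appendix A gives a proof. Since $|g|^2=N$, the Cauchy–Schwarz inequality shows that Eq. (4) survives any change of $S$ by $o(1)N$ sites.

### B. The two phases

By Eq. (4), every configuration has $(m,M)$ within $o(1)$ of the compact set

$$\mathcal K=\Big\{(m,M):\ |M|\le1,\ 0\le m\le2\psi\Big(\frac{1+M}2\Big)\Big\}.$$

A point of $\mathcal K$ with $m=2\varphi(u)$ has $M\le2\Phi(u)-1$. Hence

$$E\ge V(u),\quad\text{with equality only at }P(u). \tag{5}$$

It follows that $P(\infty)$ is a strict local minimum of $E$ on $\mathcal K$, and so is $P(u_1)$ when it exists. The lower of the two is the global minimum.

Both points are realized up to $o(1)$: take $\sigma=\mathbf 1$, or $\sigma_i=\operatorname{sgn}(g_i+u_1)$ for a profile $g$. Counting configurations gives, for every $\sigma$,

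$$\pi\{E\ge E(\sigma)+2T\}\le2^Ne^{-2N}\pi(\sigma). \tag{6}$$

Applying this to a configuration that realizes the global minimum up to $o(1)$ proves part (iii).

### C. Confinement

SyncMC changes many spins in one step, so we must exclude jumps over a barrier. We use the hybrid configurations familiar from the proof of the Efron–Stein inequality [16].

**Lemma 2.** *Start either dynamics at any $\sigma$. With probability at least $1-N(2/e)^N$, every configuration visited up to time $e^N$ is joined to $\sigma$ by a path of single flips inside $\{E<E(\sigma)+2T\}$.*

*Proof.* For MH, use the trajectory itself. For SyncMC, join consecutive configurations by replacing their coordinates one at a time. In the stationary chain each hybrid has distribution $\pi$, because given $x$ its coordinates come from two independent samples of one product measure.

In both cases there are at most $Ne^N$ configurations to check. Apply Eq. (6) and a union bound in the stationary chain, and divide by $\pi(\sigma)$ to condition on the starting point. ∎

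A single flip moves $(m,M)$ by $O(N^{-1/2})$. On a small closed annulus in $\mathcal K$ around a strict local minimum, $E$ exceeds that minimum by a positive constant. Lemma 2 therefore has the following consequence.

*Trapping.* If at a stopping time $(m,M)$ is within $o(1)$ of $P(\infty)$ or of $P(u_1)$, it stays within $o(1)$ of that point for a further time $e^N$.

It remains to show that each dynamics reaches the asserted point in a bounded time.

## IV. Quench under asynchronous MH

The local field at site $i$ is $\theta+2mg_i-2\Pi_{ii}\sigma_i$. Call the site exceptional if $2m|g_i|>\theta/4$. By Eq. (4), the fraction of such sites is at most $q(m)+o(1)$, where $q(m)=2\Phi(-\theta/(8m))$.

At every other site the field is at least $\theta/2$. When such a site is chosen, a down spin flips with certainty and an up spin flips with probability at most $e^{-\beta\theta}$. The mean change in one trial therefore satisfies

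$$N\,\mathbb E[\Delta\sigma]=\mathbf 1-\sigma+r,$$

where $|r_i|\le2$ at exceptional sites and $|r_i|\le2e^{-\beta\theta}$ elsewhere. A flip of site $i$ changes $Nm^2$ by $-4m\sigma_ig_i+4\Pi_{ii}$. Since $g\cdot\mathbf 1/N=o(1)$, we obtain

$$N\,\mathbb E[\Delta m^2]\le-2m^2+4m\sqrt{q(m)}+o(1),\qquad N\,\mathbb E[\Delta M]\ge1-M-2q(m)-o(1). \tag{7}$$

Fix $\kappa\in(0,1)$ so small that $\sqrt{q(m)}\le m/4$ for $m\le\kappa$. The drift of $m^2$ is then negative for $\kappa/2\le m\le\kappa$. The drift of $M$ is at least $\kappa/2$ per unit time while $m\le\kappa$ and $M\le1-\kappa$.

Both increments have conditional second moments $O(N^{-2})$. By Doob's inequality, their martingale parts are uniformly $o_N(1)$ during $3N/\kappa$ trials. Initially $m$ and $M$ are $o(1)$. Thus $m$ stays below $\kappa$ up to time $3/\kappa$, and $M$ reaches $1-\kappa$ within that time. Since $\kappa$ is arbitrarily small, trapping proves part (i).

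## V. Quench under SyncMC

### A. A single step

Let $h_i=\theta+2mg_i$. Define the *gain* and the *instability* of site $i$ by

$$z_i=-\sigma_ig_i,\qquad s_i=-\sigma_ih_i=-\sigma_i\theta+2mz_i.$$

Let $Y_i$ indicate that site $i$ flips in the next step. Convexity of $m$ and of $m^2$ as functions of $\sigma$ gives

$$m'\ge m+\frac2N\sum_iz_iY_i,\qquad E'\le E-\frac2N\sum_is_iY_i. \tag{8}$$

*Flip probability.* By Eq. (2), site $i$ flips when $\sigma_i\xi_i+TL_i/2<s_i-\gamma$. Here $\xi\sim\mathcal N(0,TA)$, and the $L_i$ are independent standard logistic variables.

Let $F$ be the distribution function of the sum of $TL_1/2$ and an independent $\mathcal N(0,T(\gamma+2\alpha))$ variable. Let $v$ be the variance of this sum, so that $\gamma T\le v\le CT$. Up to a uniform $o_N(1)$, site $i$ flips with probability

$$p_i=p(s_i),\qquad p(s)=F(s-\gamma).$$

The distribution $F$ is symmetric and log-concave. Hence $F(y)/F(y+d)$ is nondecreasing in $y$ for $d>0$. Together with Markov's inequality, this gives

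$$F(y-d)\le2F(-d)F(y)\quad(y\le0),\qquad 2dF(-d)\le\sqrt v. \tag{9}$$

*Ordering.* For all $s<s'$,

$$(s'-s)\,p(s)\,[1-p(s')]\le2\sqrt v\,p(s'). \tag{10}$$

To see this, put $d=(s'-s)/2$. If $s+d\le\gamma$, then $p(s)\le2F(-d)p(s')$ by Eq. (9). Otherwise $p(s')\ge1/2$, and so $1-p(s')\le F(-d)\le2F(-d)p(s')$. In both cases the second inequality in Eq. (9) gives Eq. (10).

Equation (10) says that a spin rarely flips while a much more unstable spin does not.

**Lemma 3.** *Uniformly in the current configuration and in vectors $f$ with $|f|^2\le CN$,*

$$\frac1N\sum_if_i(Y_i-p_i)=o_N(1),\qquad \frac1{N^2}\sum_{i,k}(s_k-s_i)_+\big[Y_i(1-Y_k)-p_i(1-p_k)\big]=o_N(1).$$

The proof is in Appendix B. We apply the lemma conditionally on the past, to a few vectors $f$ at each step.

At least $3N/4$ sites have $|s_i|\le\theta+4$, so $\sum_ip_i\ge\frac34Np(-\theta-4)$. This has two consequences. Any $O(N)$ flips take a bounded number of steps, and the errors in Lemma 3 are negligible relative to the number of flips in a step.

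*Small shift.* Suppose $\gamma<\theta$. Initially $m=o(1)$, so $s_i=-\sigma_i\theta+o(1)$ at all but $o(1)N$ sites. The first step therefore flips all but $o(1)N$ of the down spins and only $o(1)N$ up spins. Trapping proves part (ii) in this case. From now on, $\gamma>\theta$.

### B. Amplification of the initial fluctuation

The initial value $m\simeq\sqrt\alpha$ may be far below the thermal noise. We show that it grows before the magnetization changes appreciably.

**Lemma 4.** *The first time $t_1$ at which $m\ge T^{1/8}$ is bounded, and only $o(1)N$ flips occur up to that time.*

*Proof.* Consider a step that starts with $\sqrt\alpha/2\le m<T^{1/8}$, after at most $N/100$ flips. Put $\Lambda=\sum_ip_i$ and $B=\{i:s_i\ge\theta+2m\}$.

The set $B$ contains all down spins with $g_i\ge1$. Since $[1-\Phi(1)]/2>0.07$, Eq. (4) gives $|B|\ge N/20$. The sites of $B$ have the largest $p_i$, so

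$$\sum_{i\in B}p_i\ge\frac\Lambda{20},\qquad Np(\theta)\le20\Lambda.$$

Also $z_i\ge1$ on $B$.

Let $\omega=\min(1,m/\sqrt v)$. The function $F$ is concave on $[0,\infty)$, and $F(2\sqrt v)\ge7/8$ by Chebyshev's inequality. Thus $2F(2m)\ge1+3\omega/4$. Log-concavity and $\theta<\gamma$ then give

$$\frac{p(\theta)}{p(\theta+2m)}\le\frac{F(0)}{F(2m)}\le1-\frac{3\omega}7.$$

Compare $p_i$ with $p_i^0=p(-\sigma_i\theta)$. Every term $z_i(p_i-p_i^0)$ is nonnegative, and on $B$ it is at least $3\omega p_i/7$. The sums of $g_i$ over the up spins and over the down spins are $(g\cdot\mathbf 1\pm Nm)/2$, and both have modulus at most $2Nm$. Hence $\sum_iz_ip_i^0\ge-4Nm\,p(\theta)\ge-80m\Lambda$. Since $m/\omega=\max(m,\sqrt v)=o(1)$,

$$\sum_iz_ip_i\ge\Big(\frac{3\omega}{140}-80m\Big)\Lambda\ge\frac{\omega\Lambda}{50}.$$

Let $n$ be the fraction of spins that flip in this step. Equation (8) and Lemma 3 give

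$$m'-m\ge\frac{\omega n}{30},\qquad n\le C(v+m^2). \tag{11}$$

For the second bound we used that at most $Cm^2N$ sites have $s_i>(\theta+\gamma)/2$, and that the other sites have $p_i\le Cv$.

Thus $m$ increases. While $m<\sqrt v$, we have $n\le\sqrt v$, and $\log m$ increases by at least $n/(60\sqrt v)$. The sum of $n$ over these steps is at most $60\sqrt v\log(2/\sqrt\alpha)$, which is $o(1)$ by the condition on $T$.

Over the remaining steps before $t_1$, the sum of $n$ is at most $30T^{1/8}+C(v+T^{1/4})=o(1)$. In particular, the limit of $N/100$ flips is never reached. ∎

### C. Steepest descent

We now restart the count of flips at $\sigma^0=\sigma(t_1)$. By Lemma 4, Eq. (4) holds for the sets of up and down sites of $\sigma^0$. Choose a deterministic $\epsilon=o(1)$ with $\epsilon\ge T^{1/8}$ such that each of these two sets contains at least

$$\frac N2\,[1-\Phi(y)-\epsilon] \tag{12}$$

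sites with $g_i>y$, for all $y$ and all profiles $g$. The same bound then holds for $-g$.

*Enumerating the flips.* List the subsequent flips step by step, and within each step in decreasing order of instability. Let $\sigma^j$ be the configuration after the first $j$ flips. For flip $j$, let $\hat s_j$, $\hat z_j$ and $\mu_j$ be its instability, its gain and the value of $m$, all evaluated at the start of its step. Thus $\hat s_j=\pm\theta+2\mu_j\hat z_j$, with the plus sign for an upward flip.

Counting among the first $j$ flips, define

$$\rho_j^\uparrow=3\epsilon+\frac2N\#\{\text{upward flips}\},\qquad\rho_j^\downarrow=3\epsilon+\frac2N\#\{\text{downward flips}\}.$$

Let $j_*$ be the last index with $\rho_j^\uparrow+\rho_j^\downarrow\le1$. For $j\le j_*$, put

$$a_j=\Phi^{-1}(\rho_j^\uparrow),\qquad b_j=-\Phi^{-1}(\rho_j^\downarrow),\qquad w_j=\varphi(a_j)+\varphi(b_j).$$

Then $a_j$ is nondecreasing, $b_j$ is nonincreasing, and $a_j\le b_j$. The two meet at $j_*$ up to $o_N(1)$. We follow the dynamics to the end of the step containing flip $j_*$. This involves at most $3N/2$ flips and a bounded number of steps.

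*Deviations from the steepest order.* Call a step *large* if it has more than $\epsilon N$ flips, and *small* otherwise. In each step, let $\bar s$ be the $\lceil\epsilon N\rceil$-th largest instability among the sites that do not flip. If there are too few such sites, put $\bar s=-\infty$. Set

$$\eta_j=(\bar s-\hat s_j)_+\ \text{ in a small step},\qquad\eta_j=(\max(\bar s,\gamma)-\hat s_j)_+\ \text{ in a large step}.$$

In a step with $nN$ flips, Eq. (10) and Lemma 3 give

$$\epsilon N\sum_i(\bar s-s_i)_+Y_i\le\sum_{i,k}(s_k-s_i)_+Y_i(1-Y_k)\le3\sqrt v\,nN^2.$$

Equation (9) and Lemma 3 also give $\sum_i(\gamma-s_i)_+Y_i\le\sqrt v\,N$. In a large step this is at most $\sqrt v\,nN/\epsilon$. Summing over the steps, we find

$$\frac1N\sum_j\eta_j\le\frac{6\sqrt v}\epsilon\le CT^{3/8}. \tag{13}$$

Among the sites untouched by the first $j$ flips, fewer than $\epsilon N$ have instability above $\hat s_j+\eta_j$. Indeed, those that flip later in the same step have instability at most $\hat s_j$, and the others are controlled by $\bar s$.

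An untouched down site of $\sigma^0$ has instability $\theta+2\mu_jg_i$. The number of touched down sites is at most the number of upward flips. Apply Eq. (12) with $y=(\hat s_j+\eta_j-\theta)/(2\mu_j)$. It gives $1-\Phi(y)\le\rho_j^\uparrow$, that is, $y\ge-a_j$. The up sites are treated in the same way, and so

$$\hat s_j+\eta_j\ge\max\{\theta-2\mu_ja_j,\ -\theta+2\mu_jb_j\}. \tag{14}$$

Define the *surplus* $d_j$ by

$$\hat z_j+\frac{\eta_j}{2\mu_j}=\begin{cases}-a_j+d_j&\text{for an upward flip},\\ \phantom{-}b_j+d_j&\text{for a downward flip}.\end{cases}$$

Then Eq. (14) reads

$$d_j\ge\Big(a_j+b_j-\frac\theta{\mu_j}\Big)_+\ \text{ (upward)},\qquad d_j\ge\Big(\frac\theta{\mu_j}-a_j-b_j\Big)_+\ \text{ (downward)}. \tag{15}$$

In a large step we also have $\hat s_j+\eta_j\ge\gamma>\theta$, so that

$$\hat z_j+\frac{\eta_j}{2\mu_j}\ge0. \tag{16}$$

*Lower bound on $m$.* Let $\ell_j=g\cdot\sigma^j/N$, where $g$ is the profile at the start of the step containing flip $j$. By Eq. (8),

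$$m(\sigma^j)\ge\ell_j\ge m(\sigma^0)+\frac2N\sum_{l\le j}\hat z_l.$$

Since $-a_l=\psi'(\rho_l^\uparrow)$ and $b_l=\psi'(\rho_l^\downarrow)$, the right-hand side contains two Riemann sums on $[3\epsilon,1-3\epsilon]$. Therefore

$$m(\sigma^j)\ge\ell_j\ge m(\sigma^0)+w_j-w_0+\frac2N\sum_{l\le j}d_l-\frac1N\sum_{l\le j}\frac{\eta_l}{\mu_l}-o_N(1). \tag{17}$$

Here $w_j\ge w_0=2\psi(3\epsilon)=o(1)$ and $d_l\ge0$. If all $\mu_l$ so far are at least $T^{1/8}/2$, then Eq. (13) bounds the term containing $\eta_l$ by $CT^{1/4}$. Equation (17) then gives $m\ge T^{1/8}/2$ at the start of the next step. By induction this lower bound holds throughout, which also justifies the divisions by $\mu_j$.

*Upper bound on $m$.* Let $\rho$ and $\rho'$ be $2/N$ times the numbers of down and up sites of $\sigma^0$ at which $\sigma^j$ differs from $\sigma^0$. Applying Eq. (4) to the profile of $\sigma^j$ gives $m(\sigma^j)\le\psi(\rho)+\psi(\rho')+o(1)$.

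The change in magnetization is both $\rho-\rho'$ and $\rho_j^\uparrow-\rho_j^\downarrow$. Hence $(\rho,\rho')=(\rho_j^\uparrow-r,\rho_j^\downarrow-r)$ for some $r\ge0$. Since $\psi'(\rho)+\psi'(\rho')\ge0$ whenever $\rho+\rho'\le1$, the bound is largest at $r=0$. Thus $m(\sigma^j)\le w_j+o(1)$.

*Matching the bounds.* Comparing the upper bound with Eq. (17), we conclude that, uniformly for $j\le j_*$,

$$m(\sigma^j)=w_j+o(1),\qquad\ell_j=w_j+o(1),\qquad\frac1N\sum_{l\le j_*}d_l=o(1). \tag{18}$$

This argument needs no control of the direction of the profile. It also gives

$$\mu_j=w_j+o(1)\ \text{ in small steps},\qquad\mu_j\le w_j+o(1)\ \text{ in all steps}. \tag{19}$$

For small steps this follows from the uniform continuity of $\psi$. For large steps, Eq. (16) gives $\ell_j\ge\mu_j-o(1)$.

### D. Where the descent ends

Assume now that $\theta<\theta_{\rm sp}$. The vanishing of the total surplus confines the path $(a_j,b_j)$ between two curves. Fix $\kappa>0$ so small that $2\kappa<u_1$ and $e^{-4\kappa}\theta_{\rm sp}>\theta$. We omit the index $j$ where no confusion can arise.

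*The line $b=u_1$.* Consider a downward flip with $b\le u_1-\kappa$. If $a+b\le0$, Eq. (15) and $\mu\le1$ give $d\ge\theta$. Otherwise $-1<a\le b<1$. The function $\varphi$ is concave on this interval, so with $\bar u=(a+b)/2$ we have

$$w(a+b)\le4\bar u\varphi(\bar u)\le4(u_1-\kappa)\varphi(u_1-\kappa)<\theta.$$

By Eqs. (15) and (19), $d$ is again bounded below by a positive constant. Equation (18) allows only $o(1)N$ such flips. Moving $b$ from $u_1-\kappa$ to $u_1-2\kappa$ would take a fixed positive fraction of $N$. Hence $b_j\ge u_1-2\kappa>0$ for all $j\le j_*$.

*The hyperbola $ab=1$.* Appendix C proves that

$$\Big(b+\frac1b\Big)\Big[\varphi(b)+\varphi\Big(\frac1b\Big)\Big]\ge4\varphi(1)=\theta_{\rm sp}\qquad(b\ge1). \tag{20}$$

The quantity $D=a-1/b$ is initially negative and increases only at upward flips. Consider an upward flip with $\kappa\le D\le2\kappa$. Since $a\le b$, we have $b>1$ and $\kappa\le a\le1+2\kappa$. It follows that $\varphi(a)\ge e^{-4\kappa}\varphi(1/b)$, and Eq. (20) gives

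$$w(a+b)\ge e^{-4\kappa}\theta_{\rm sp}>\theta,\qquad\varphi(2)\le w\le1.$$

In a small step, Eqs. (15) and (19) give $d\ge e^{-4\kappa}\theta_{\rm sp}-\theta-o(1)$. In a large step, Eq. (16) gives $d\ge a\ge\kappa$. There are therefore only $o(1)N$ such flips, and each raises $D$ by at most $C/N$. No single flip can jump across the interval $[\kappa,2\kappa]$. Hence $D\le2\kappa$ throughout.

*The end point.* At $j_*$ the values $a$ and $b$ meet at some $u$. Since $\kappa$ is arbitrarily small,

$$u_1-o(1)\le u\le1+o(1).$$

The magnetization is $\rho^\uparrow-\rho^\downarrow+o(1)$. Together with Eq. (18), this shows that $(m,M)(\sigma^{j_*})=P(u)+o(1)$.

The configuration $\sigma^{j_*}$ may lie in the middle of a step. Let $\sigma'$ be the configuration at the end of that step. We claim that

$$m(\sigma')\ge2\varphi(1)-o(1),\qquad E(\sigma')\le V(1)+o(1). \tag{21}$$

For a small step this follows by continuity, since $V$ increases on $[u_1,1]$.

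For a large step, put $\ell=\ell_{j_*}$, $\mu=\mu_{j_*}$ and $\Delta=\frac2N\sum_{j>j_*}\hat z_j$, where the sum runs over the rest of the step. We have $-o(1)\le\Delta\le2$ by Eq. (16), and $\ell\ge\mu-o(1)$. Thus

$$m(\sigma')\ge\ell+\Delta,\qquad m(\sigma')^2\ge\ell^2+2\ell\Delta\ge\ell^2+2\mu\Delta-o(1).$$

Consequently $E(\sigma')\le V(u)-\frac2N\sum_{j>j_*}\hat s_j+o(1)$. Since $\hat s_j\ge-\eta_j$ in a large step, Eq. (13) gives Eq. (21).

The barrier at $m=2\varphi(u_2)$ has height $V(u_2)>V(1)$. Lemma 2 and Eq. (5) now imply that, for a further time $e^N$,

$$m>2\varphi(u_2),\qquad E\le V(1)+o(1). \tag{22}$$

### E. Final relaxation

**Lemma 5.** *Let $\gamma>0$ and $\theta\ne\theta_{\rm sp}$. From any configuration, SyncMC comes within $o(1)$ of one of $P(\infty)$, $P(u_1)$ and $P(u_2)$ in a bounded time. The last two points are absent if $\theta>\theta_{\rm sp}$.*

*Proof.* Fix $0<\kappa<\gamma$. If $\sum_i(s_i)_+\ge\kappa N$, then

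$$\frac1N\sum_is_ip_i\ge\frac\kappa2\,p(\kappa/2)-(\theta+2)\,p(0).$$

By Eq. (9), $p(0)/p(\kappa/2)=o(1)$. Equation (8) and Lemma 3 show that $E$ falls by at least $\kappa p(\kappa/2)/2$ in such a step. The energy is bounded, so this can continue only for a bounded time. Letting $\kappa$ tend to zero slowly, we reach a configuration with $\sum_i(s_i)_+=o(1)N$.

In that configuration, with $Z$ a standard normal variable,

$$\theta M+2m^2=\frac1N\sum_i\sigma_ih_i=\frac1N\sum_i|h_i|-o(1)=\mathbb E|\theta+2mZ|+o(1).$$

For fixed $m\ge0$, the function $\theta M'+2mm'$ of $(m',M')\in\mathcal K$ has the unique maximizer $P(\theta/(2m))$. This follows because its derivative along $P(u)$ is $2\varphi(u)(\theta-2mu)$. The maximum equals $\mathbb E|\theta+2mZ|$.

Every limit point therefore satisfies $(m,M)=P(u)$ with $u=\theta/(2m)$. This means that $u=\infty$ or $4u\varphi(u)=\theta$. ∎

For $\theta>\theta_{\rm sp}$, Lemma 5 and trapping give the polarized phase. For $\theta<\theta_{\rm sp}$, we apply Lemma 5 starting from $\sigma'$. Equation (22) excludes $P(\infty)$ and $P(u_2)$, so the dynamics reaches $P(u_1)$ and is trapped there. This proves part (ii). Appendix D proves the last sentence of the theorem.

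### F. Conversion between the two clocks

Reference [4] relates the two dynamics through the times they need to reach the same energy. Let $c>1+\theta$, $\theta<\theta_{\rm sp}$ and $\theta\ne\theta_{\rm eq}$. Let $t_{\rm S}$ and $t_{\rm MH}$ be the first times at which $E\le[V(u_1)-\theta]/2$. In the regime of the theorem, with $\delta$ small and with probability tending to one,

$$\begin{aligned}&t_{\rm S}\le t_0,\quad t_{\rm MH}>e^N&&\text{if }\theta<\theta_{\rm eq},\\&t_{\rm MH}\le t_0,\quad t_{\rm S}>e^N&&\text{if }\theta>\theta_{\rm eq}.\end{aligned} \tag{23}$$

The theorem covers the times after $t_0$. The slower dynamics cannot reach this level before $t_0$ either, because by Lemma 2 its energy could then rise by at most $2T$.

## VI. Discussion

In the weakly loaded ROM in a field, at low temperature, the update rule selects the phase. Asynchronous MH accepts every downhill flip, so the field aligns the spins without favoring the small initial profile. Once the self-coupling of SyncMC exceeds the field, the same flips become activated and occur in order of their instability. This ordering amplifies the profile and carries the system into the condensed phase whenever that phase exists.

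The result is compatible with the coincidence of the slow equations found in Ref. [4]. It shows that this coincidence does not imply that the same states are visited, since terms that act only on fast time scales can decide which state is selected. Detailed balance and rotational invariance therefore do not suffice for the stronger conclusion, and by Eq. (23) they give no subexponential bound on the conversion factor.

The result also limits the recommendation to use the smallest shift [1]. For $\theta<\theta_{\rm eq}$, SyncMC with $c=1$ stays in the metastable phase until time $e^N$, whereas a shift $c>1+\theta$ finds the equilibrium phase in a bounded time.

The theorem has several restrictions. It says nothing about zero field or about $\alpha=1/2$, where the ROM simulations of Ref. [4] were done. At $\theta=0$ the function $V$ has a single minimum and our mechanism is absent. The field may be arbitrarily weak, but $\alpha$ and $T$ must then be correspondingly small. Our bound on $t_0$ for SyncMC is independent of $N$ but grows exponentially in $\beta$. Finally, we determine one-time observables up to $\delta$, and we do not analyze correlations or responses within a phase. Whether a zero-field rotationally invariant ensemble can separate the two dynamics remains open.

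## Appendix A: Proof of Lemma 1

Represent the range of $\Pi$ as that of an $N\times\lfloor\alpha N\rfloor$ standard Gaussian matrix $G$, independent of $S$. With probability tending to one, $|S|\ge N/3$ and all singular values of $G/\sqrt N$ lie in $[1-2\sqrt\alpha,1+2\sqrt\alpha]$ [17]. Every profile is then within $2\sqrt{\alpha N}$ of $Gy$ for some unit vector $y$.

Fix a 1-Lipschitz function $f$ and a number $\kappa\in(0,1)$, and put

$$X_y=\frac1{|S|}\sum_{i\in S}f\big((Gy)_i\big)-\mathbb Ef(Z).$$

Gaussian concentration [16] gives $\Pr(|X_y|>\kappa)\le2e^{-|S|\kappa^2/2}$. For small $\alpha$, $X_y$ is 2-Lipschitz in $y$ on the event above. The unit sphere has a $\kappa$-net of at most $(3/\kappa)^{\alpha N}$ points. A union bound therefore gives $\sup_y|X_y|\le3\kappa$ once $\alpha\log(3/\kappa)<\kappa^2/7$.

Thus the empirical average of each fixed Lipschitz function converges, uniformly over profiles. The empirical second moments are at most 3, and a family of distributions with this bound is compact in $W_1$. Hence the convergence holds in $W_1$.

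The first part of Eq. (4) follows because $\Phi$ is continuous. For the second part, use

$$\sum_{i\in B}g_i\le\sum_{i\in S}(g_i-r)_++r|B|,\qquad r=\Phi^{-1}(1-|B|/|S|),$$

and the same inequality for $-g$. When $B=S$, use the convergence of the mean instead.

Finally, for a fixed unit vector $y$, $|\Pi y|^2$ has a beta distribution with mean $\lfloor\alpha N\rfloor/N$. Fixed deviations from the mean have exponentially small probability. A union bound over $N+2$ vectors gives the last assertion.

## Appendix B: Proof of Lemma 3

Given $\zeta$, the $Y_i$ are independent, and their means are $(\beta/2)$-Lipschitz functions of the $\xi_i$. Let $Q$ be a multilinear polynomial. Apply the Efron–Stein inequality conditionally on $\zeta$, and the Gaussian Poincaré inequality to $\mathbb E[Q(Y)\mid\zeta]$ [16]. This gives

$$\operatorname{Var}Q(Y)\le\frac{1+\beta\|A\|}4\sum_i\sup_{[0,1]^N}|\partial_iQ|^2.$$

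Since $|s|^2\le CN$, the right-hand side is $O(N)$ for $Q=\sum_if_iY_i$ and $O(N^3)$ for $Q=\sum_{i,k}(s_k-s_i)_+Y_i(1-Y_k)$.

It remains to compare the means. We have $\mathbb EY_i=p_i+o_N(1)$ uniformly, because $A_{ii}=\gamma+2\alpha+o_N(1)$.

The covariance of Lipschitz functions of two jointly Gaussian variables is at most the product of the Lipschitz constants and the covariance of the variables, in absolute value. Hence $|\operatorname{Cov}(Y_i,Y_k)|\le\beta|A_{ik}|/4$ for $i\ne k$. Finally, the Cauchy–Schwarz inequality and $\operatorname{Tr}A^2=O(N)$ give

$$\sum_{i,k}(s_k-s_i)_+|A_{ik}|=O(N^{3/2}).$$

Chebyshev's inequality completes the proof.

## Appendix C: Proof of Eq. (20)

For $|t|<1$, the weighted inequality of arithmetic and geometric means gives

$$\cosh y=\frac{1+t}2\,\frac{e^y}{1+t}+\frac{1-t}2\,\frac{e^{-y}}{1-t}\ge\exp\Big(ty-\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}\Big)\ge\sqrt{1-t^2}\,e^{ty}.$$

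Put $k=(b+1/b)/2$ and $r=(b-1/b)/2$, so that $k^2=1+r^2$. Taking $y=kr$ and $t=r/k$ yields $k\cosh(kr)\ge e^{r^2}$. Since $b=k+r$ and $1/b=k-r$, the left-hand side of Eq. (20) equals

$$4\varphi(1)\,k\,e^{-r^2}\cosh(kr),$$

which is at least $4\varphi(1)$.

## Appendix D: The smallest admissible shift

Let $\nu$ be a uniformly random unit vector in the kernel of $\Pi$, and let $\tilde J=J-\gamma\nu\nu^\top$. This matrix is rotationally invariant, has the same limiting spectrum as $J$, and has smallest eigenvalue $-c$. Its energy per spin is

$$\tilde E=E+\frac{\gamma(\nu\cdot\sigma)^2}{2N}\ge E.$$

Equation (6) and Lemma 2 hold for $\tilde E$. Trapping therefore applies to any configuration that is near one of the two minima and has $(\nu\cdot\sigma)^2/N=o(1)$. Given $\Pi$, the test configurations of Sec. III B are independent of $\nu$, so they satisfy this condition and part (iii) follows.

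*Asynchronous MH.* Repeat Sec. IV with $m$ and the profiles defined by the uniformly random projection $\Pi+\nu\nu^\top$. The vector $(2\Pi-\gamma\nu\nu^\top)\sigma$ lies in its range and has norm at most $(2+\gamma)m\sqrt N$. Only the constant in $q(m)$ changes. The conclusion $m=o(1)$ now controls $(\nu\cdot\sigma)^2/N$ as well.

*SyncMC.* Run the chains for $J$ and $\tilde J$ from the same configuration, with the same Gaussian vectors and the same uniform variables in the spin updates. Their auxiliary fields differ by

$$\tilde x-x=(\tilde J+cI)(\tilde\sigma-\sigma)-\gamma(\nu\cdot\sigma)\nu-\sqrt{\gamma T}\,(\nu\cdot\zeta)\nu.$$

Given $\Pi$, the chain for $J$ is independent of $\nu$. Thus $\nu\cdot\sigma$ and $\nu\cdot\zeta$ are bounded in probability at each fixed time. The expected number of disagreements after the next update is at most $(\beta/2)\sqrt N\,|\tilde x-x|$.

By induction, the two chains differ at $o_N(1)N$ sites during any bounded time. The chain for $\tilde J$ therefore reaches the same minimum, with $(\nu\cdot\tilde\sigma)^2/N=o_N(1)$, and is trapped there.
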